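# How Fast Must the Neighborhood Expand? Superlinear Convergence of Primal-Dual Interior-Point Methods with Gap-Driven Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Tapia obtained superlinear convergence of a long-step primal-dual method on degenerate linear programs by tying the centering parameter to the duality gap and expanding the wide neighborhood at every iteration. We ask how much expansion is necessary. Let the centering parameter be $\phi(\mu)$ and the expansion $\psi(\mu)$, where $\mu$ is the normalized gap. We assume strict feasibility, nonconstant primal and dual objectives, some regularity of $\phi$ and $\psi$, and that $\phi(t)/t$ is large near zero. The gap then converges Q-superlinearly from every starting point in the neighborhood with small gap if and only if the primal-dual solution is unique, or $\int_0^1\phi(t)\,dt/t=\infty$, or $\psi/\phi\to\infty$. When the first two conditions fail, we find the exact worst-case rate. In particular, in a fixed neighborhood the rule $\sigma=\mu^p$, $0<p<1$, converges only linearly from an open set of starting points on *every* such program with more than one solution. One bit of feedback from the previous step restores one-step quadratic convergence.

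## 1 Introduction

The problem studied here is

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0, \tag{1.1}$$

where $A$ has $n$ columns and full row rank. Products, quotients and roots of vectors are taken componentwise, and $e=(1,\dots,1)^T$. A pair $z=(x,y)\ge0$ is feasible if $Ax=b$ and $y-c\in\operatorname{range}A^T$. It is a solution if also $xy=0$. We assume throughout that strictly feasible (that is, positive) pairs exist. For these we put

$$\mu=x^Ty/n,\qquad w=xy/\mu,\qquad \mathcal N(\gamma)=\{z\text{ strictly feasible}: w\ge\gamma e\}.$$

**Algorithm 1 (Long-Step Primal-Dual Algorithm)**

Given $\gamma_0=\gamma\in(0,1)$ and $z^0\in\mathcal N(\gamma)$, repeat for $k=0,1,2,\dots$

(1) Choose $\sigma_k\in(0,1)$ and $\epsilon_k\ge0$, and set $\gamma_{k+1}=\gamma_k-\epsilon_k$.

(2) Find $\Delta x^k\in\ker A$ and $\Delta y^k\in\operatorname{range}A^T$ with
$$y^k\Delta x^k+x^k\Delta y^k=\sigma_k\mu_ke-x^ky^k.$$

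(3) Let $\alpha_k$ be the largest $\alpha\in(0,1]$ with $z^k+\alpha\Delta z^k\in\mathcal N(\gamma_{k+1})$.

(4) Set $z^{k+1}=z^k+\alpha_k\Delta z^k$.

A run, and its starting point, are *admissible* if $\gamma_k\ge\gamma/2$ for all $k$. Only admissible runs are considered. The gap is reduced by the factor

$$\eta_k=\mu_{k+1}/\mu_k=1-\alpha_k(1-\sigma_k). \tag{1.2}$$

With constant $\sigma_k$ and $\epsilon_k=0$, this is the long-step method that goes back to Kojima, Mizuno and Yoshise [4]; see [8, Chapter 5]. By (1.2), superlinear convergence requires $\sigma_k\to0$ and $\alpha_k\to1$. Zhang, Tapia and Dennis [12] began the study of when both can hold. Zhang and Tapia [10] reached every Q-order below two without nondegeneracy, by taking $\sigma_k$ proportional to $\mu_k$ and $\epsilon_k$ proportional to a smaller power of $\mu_k$. They credit Ye with a similar construction for pure Newton steps. Expanding neighborhoods have since become a standard device [8, Chapter 7].

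The fast methods we know of that keep their neighborhoods fixed use other means. Ye, Güler, Tapia and Zhang [9] and Mehrotra [6] rely on corrector steps. Zhang and Tapia [11] and McShane [5] compute $\sigma_k$ from the search directions. Gonzaga [2] added a safeguard to such a method and obtained one-step Q-quadratic convergence in a Euclidean neighborhood.

These results give sufficient conditions. They do not say whether the expansion in [10] is needed by the algorithm or only by its analysis. One might expect that a centering parameter much larger than the gap, such as $\sqrt{\mu_k}$, would make expansion superfluous. We show that it does not. When the solution is not unique, the centering term itself can push the iterate out of the neighborhood, and the neighborhood must then expand faster than the method centers.

Section 2 collects the estimates we need. Section 3 proves the characterization, Theorem 3.2. Section 4 gives sharp rates and a quadratically convergent rule for a fixed neighborhood. Section 5 contains concluding remarks.

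## 2 Preliminaries

Fix a strictly complementary solution $(x^*,y^*)$, and let $I_x$ and $I_y$ be the supports of $x^*$ and $y^*$. Define the large and small variables by

$$(\ell_i,s_i)=(x_i,y_i)\quad(i\in I_x),\qquad(\ell_i,s_i)=(y_i,x_i)\quad(i\in I_y).$$

Let $V$ be the $n$-dimensional space $\ker A\times\operatorname{range}A^T$, written in the coordinates $(\ell,s)$, and let $L=\{d:(d,0)\in V\}$. Then $L=L_x\oplus L_y$, with summands supported on $I_x$ and $I_y$.

Every $(d,f)\in V$ has $d^Tf=0$. Polarization and a dimension count show that the projection of $V$ onto its second factor is $L^\perp$. In particular, $s\in L^\perp$ and $\Delta s\in L^\perp$.

The solutions are the pairs $(\ell,0)$ with $\ell\in\ell^*+L$ and $\ell\ge0$. They form a bounded set, which is a single point exactly when $L=\{0\}$. Let $S^\circ$ be the set of positive $\ell\in\ell^*+L$. The analytic center $\ell^c$ is the unique maximizer of $\Phi(\ell)=\sum\log\ell_i$ on $S^\circ$. It is characterized by $1/\ell^c\in L^\perp$.

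In the next two lemmas the estimates are uniform over $z\in\mathcal N(\gamma/2)$ with $\mu\le1$ and over $\sigma\in(0,1)$. Their constants depend only on (1.1) and $\gamma$. The symbol $\asymp$ means that each side is bounded by a constant times the other. The first lemma is a form of a result in [3].

**Lemma 2.1 (Güler-Ye)** *For all $i$, $\ell_i\asymp1$ and $s_i\asymp\mu$.*

**Proof:** Since $(\ell-\ell^*,s)\in V$, we have $s^T\ell^*=n\mu$, so $s=O(\mu)$. Strict feasibility makes the set of feasible pairs with $\mu\le1$ bounded, so $\ell=O(1)$. Both lower bounds follow from $\ell_is_i\ge\gamma\mu/2$. □

For positive $\ell$ and $w$, let $u=u(\ell,w)$ be the projection of $1/w$ onto $L/\ell=\{d/\ell:d\in L\}$ in the norm $\|v\|_w=\|\sqrt w\,v\|$. Put $g=g(\ell,w)=wu$. These are continuous functions, characterized by

$$\ell u\in L,\qquad (e-g)/\ell\in L^\perp. \tag{2.1}$$

In particular $e^Tu=\|u\|_w^2$. For a Newton direction, write

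$$a=\Delta\ell/\ell,\qquad q=-\Delta x\,\Delta y/\mu.$$

The next lemma refines the step bound of Tapia, Zhang and Ye [7]. Decompositions of this kind appear in Bonnans and Gonzaga [1].

**Lemma 2.2** *We have $a=\sigma u+r$, where $r=O(\mu)$ is $w$-orthogonal to $L/\ell$, and*

$$q=\sigma g+wr+O\big((\sigma\|u\|+\mu)(\sigma+\mu)\big). \tag{2.2}$$

*Hence $q=O(\sigma\|u\|+\mu)$ and $q/\sigma=g+O(\sigma+\mu/\sigma)$. Moreover $|q_i|\le n/\gamma$, even when $\mu>1$.*

**Proof:** The vectors $\sqrt w\,\Delta x/x$ and $\sqrt w\,\Delta y/y$ are orthogonal. Their sum $(\sigma e-w)/\sqrt w$ has squared norm at most $2n/\gamma$. This gives $|q_i|\le n/\gamma$ and $\Delta s=O(\mu)$. The projection $V\to L^\perp$ has kernel $L\times\{0\}$, so $\Delta\ell$ lies within $O(\|\Delta s\|)$ of $L$. Thus $a$ lies within $O(\mu)$ of $L/\ell$.

The Newton equation reads
$$wa+\ell\Delta s/\mu=\sigma e-w.$$
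Both $w$ and $\ell\Delta s$ are orthogonal to $L/\ell$. Therefore the $w$-projection of $a$ onto $L/\ell$ is $\sigma u$, and $r=O(\mu)$. The same equation gives $q=wa+a(wa-\sigma e)$. Since $u$ is bounded, (2.2) follows. □

Multiplying out the new complementarity products gives

$$\eta_k(w^{k+1}-w^k)=\alpha_k\big(\sigma_k(e-w^k)-\alpha_kq^k\big). \tag{2.3}$$

Likewise, the condition in Step (3) is that, for all $i$,

$$h_i(\alpha):=(1-\alpha)(w_i^k-\gamma_{k+1})+\alpha\sigma_k(1-\gamma_{k+1})-\alpha^2q_i^k\ge0. \tag{2.4}$$

Each $h_i(\alpha)/\alpha^2$ decreases from $+\infty$ on $(0,1]$. So (2.4) holds on an interval $(0,\alpha_k]$, along which positivity is automatic. We call step $k$ *blocked* if $\alpha_k<1$. In that case some *blocking index* $i$ has $w_i^{k+1}=\gamma_{k+1}$. Put

$$H_k=\frac{(1-\alpha_k)\epsilon_k+\alpha_k\sigma_k(1-\gamma_{k+1})}{\alpha_k^2}.$$

**Lemma 2.3** *On an admissible run:*

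*(i) if $i$ blocks step $k$, then $q_i^k\ge H_k$ and $q_i^{k+1}\le H_{k+1}$;*

*(ii) $\alpha_k\ge\gamma(1-\gamma)\sigma_k/n$;*

*(iii) for each $\rho>0$ there is a constant $C$, independent of the run, such that $\mu_k\le1$ and $\sigma_k\ge\rho\mu_k$ imply*
$$\alpha_k\ge1/C,\qquad \eta_k\le C\sigma_k/(\sigma_k+\epsilon_k).$$

**Proof:** Part (i) follows from (2.4), because $w_i^k-\gamma_{k+1}\ge\epsilon_k$ and $w_i^{k+1}-\gamma_{k+2}=\epsilon_{k+1}$. A blocked step therefore satisfies
$$\alpha_k\ge(1-\gamma)\sigma_k/q_i^k,\qquad(1-\alpha_k)\epsilon_k\le q_i^k.$$
For (ii), use $q_i^k\le n/\gamma$. For (iii), use $q^k=O(\sigma_k)$ and $\eta_k\le\min(1,\,1-\alpha_k+\sigma_k)$. Both parts are immediate for a unit step. □

We now describe the parameter rules. A *modulus* is a nondecreasing function $f:(0,\infty)\to[0,\infty)$ such that $f(0+)=0$ and $f(t)/t$ is nonincreasing. Write

$$D(f)=\int_0^1\frac{f(t)}t\,dt,\qquad \rho(f)=\lim_{t\to0}\frac{f(t)}t .$$

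A *gap rule* is a choice

$$\sigma_k=\phi(\mu_k),\qquad\epsilon_k=\psi(\mu_k),$$

where $\phi$ and $\psi$ are moduli, $0<\phi<1$, and $D(\psi)<\infty$. The case $\psi=0$ is the fixed neighborhood, in which every start is admissible.

**Lemma 2.4** *Under a gap rule, $\mu_k\to0$ on every admissible run. There is a constant $C$ such that every start with sufficiently small $\mu_0$ is admissible and satisfies, for every modulus $f$,*

$$\sum_kf(\mu_k)\le C\int_0^{\mu_0}\frac{f(t)}t\,dt. \tag{2.5}$$

**Proof:** If $\mu_k$ had a positive limit, $\sigma_k$ would stay in a compact subset of $(0,1)$. Lemma 2.3(ii) would then give geometric decrease, a contradiction.

For small $\mu_0$ we have $\phi(1)\mu_k\le\sigma_k\le1/2$. As long as the preceding steps are admissible, Lemma 2.3(iii) gives $\mu_k\le t_k:=(1-1/C)^k\mu_0$ for some $C>1$. Furthermore,
$$f(\mu_k)\le f(t_k)\le C\int_{t_{k+1}}^{t_k}\frac{f(t)}t\,dt.$$
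Taking $f=\psi$ proves admissibility by induction when $\mu_0$ is small. Summing gives (2.5). □

Bonnans and Gonzaga [1] showed that sustained centering draws the iterates to the analytic center. We prove the version needed here, which allows full steps in a wide neighborhood.

**Lemma 2.5** *Suppose an admissible run has $\mu_k\to0$, $\mu_k=O(\sigma_k)$, $\sum\sigma_k=\infty$, and $\sigma_k\le\gamma_{k+1}^2/8$ for large $k$. Then $\ell^k\to\ell^c$ and $u^k\to0$.*

**Proof:** Take $k$ large, omit it from the notation, and let $t=\alpha a_i>-1$. We claim that

$$\log(1+t)\ge t-\frac{w_it^2}{2\sigma}. \tag{2.6}$$

For $t\ge0$ this holds because $w_i\ge\sigma$. For $t<0$, we have
$$(1+t)\,(1-\alpha+\alpha\sigma/w_i-t)\,w_i=\eta w_i^{k+1}\ge\sigma\gamma_{k+1},$$
and the middle factor is at most 2. Hence
$$1+t\ge\frac{\sigma\gamma_{k+1}}{2w_i}\ge\frac{4\sigma^2}{w_i^2}.$$
Now (2.6) follows from $\log(1+t)\ge t/\sqrt{1+t}\ge t-t^2/\sqrt{1+t}$.

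Sum (2.6) over $i$, and use $e^Tu=\|u\|_w^2$ and $\|a\|_w^2=\sigma^2\|u\|_w^2+O(\mu^2)$. This gives
$$\Phi(\ell^{k+1})-\Phi(\ell^k)\ge\tfrac12\alpha\sigma\|u\|_w^2-O(\mu).$$
By Lemma 2.3(iii), $\alpha_k$ is bounded away from zero and $\sum\mu_k<\infty$. Since $\Phi(\ell^k)$ is bounded, it converges, and $\sum\sigma_k\|u^k\|^2<\infty$.

Thus $u^k\to0$ along a subsequence. By Lemma 2.1 and (2.1), $\ell^k\to\ell^c$ along that subsequence. So $\Phi(\ell^k)\to\Phi(\ell^c)$, which forces every limit point of $\{\ell^k\}$ to be $\ell^c$. Finally, $u(\ell^c,w)=0$ for all $w$, so $u^k\to0$. □

## 3 Expansion Versus Centering

For a constant expansion coefficient, Theorem 4.1 of [10] gives the following statement about the gap.

**Theorem 3.1 (Zhang-Tapia)** *Let $\phi(t)=\min(\bar\sigma,\rho t)$ and $\psi(t)=\theta t^{1-\lambda}$, where $\bar\sigma,\lambda\in(0,1)$ and $\rho,\theta>0$. Then $\mu_{k+1}=O(\mu_k^{1+\lambda})$ on every admissible run.*

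Our main result gives a necessary and sufficient condition, problem by problem.

**Theorem 3.2** *There is a constant $\rho_0\ge0$, depending only on (1.1) and $\gamma$, with the following property. Let Algorithm 1 use a gap rule, and assume*

*A1 $\ b\ne0$ and $c\notin\operatorname{range}A^T$;*

*A2 $\ \rho(\phi)>\rho_0$, which is automatic if $\phi(t)/t\to\infty$;*

*A3 $\ \kappa=\lim_{t\to0}\psi(t)/\phi(t)$ exists in $[0,\infty]$.*

*Then:*

*(i) The gap converges Q-superlinearly on every admissible run if and only if at least one of the following holds:*

$$\text{(a) the primal-dual solution is unique;}\qquad\text{(b) }D(\phi)=\infty;\qquad\text{(c) }\kappa=\infty.$$

*(ii) Every admissible run satisfies*

$$\frac{\mu_{k+1}}{\mu_k}=O\!\left(\frac{\phi(\mu_k)}{\phi(\mu_k)+\psi(\mu_k)}\right). \tag{3.1}$$

*In case (a), $\mu_{k+1}/\mu_k=\phi(\mu_k)$ for all large $k$.*

*(iii) If (a) and (b) both fail, then (3.1) holds with $\asymp$ on a nonempty set of admissible starting points that is open relative to the feasible set. These points can be taken with arbitrarily small gap.*

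*(iv) One may take $\rho_0=0$ for the program*

$$\min\ x_3\quad\text{s.t.}\quad x_1+x_2+x_3=1,\ \ x\ge0. \tag{3.2}$$

Assumption A1 says that neither the primal nor the dual objective is constant. It is used only for (iii) and for necessity in (i).

The proof rests on three lemmas. The first shows that, with little expansion, slow and fast steps cannot alternate indefinitely.

**Lemma 3.1** *Suppose an admissible run has $\sigma_k\to0$ and $\mu_k+\epsilon_k=o(\sigma_k)$. Then $\alpha_k$ converges to some $\alpha_*>0$. If $\sum\sigma_k=\infty$, then $\alpha_k=1$ for all large $k$.*

**Proof:** Put $\beta=1-\lim\gamma_k$ and $M_k=\beta/\alpha_k\ge\beta$. The sequence $M_k$ is bounded by Lemma 2.3(iii). If $i$ blocks step $k$, Lemmas 2.2 and 2.3(i) give

$$g_i^k\ge M_k-o(1),\qquad M_{k+1}\ge g_i^{k+1}-o(1). \tag{3.3}$$

If $\sum\sigma_k=\infty$, then $g^k\to0$ by Lemma 2.5. The first inequality then allows only finitely many blocked steps.

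Now let $\sum\sigma_k<\infty$, and suppose that
$$\liminf M_k<M'<M''<\limsup M_k.$$
Then $M'>\beta$. Put $\delta=(M''-M')/(4n+4)$, and take a large $K$ with $M_K>M''$. Divide $[M',M'']$ into $n+1$ equal intervals. The interior of one of them contains no component of $g^K$. Its midpoint $M$ satisfies

$$|g_i^K-M|\ge2\delta\quad\text{for all }i. \tag{3.4}$$

We show by induction that $M_k>M$ for all $k\ge K$, which contradicts $\liminf M_k<M'$.

Suppose $M_j>M$ for $K\le j\le k$. These steps are blocked and have $\eta_j\ge1-\beta/M'$. By (2.3) and Lemma 2.2, step $j$ moves $(\ell,w)$ by $O(\sigma_j)$, with a constant independent of $K$ and $k$. The function $g$ is uniformly continuous on a compact set containing all $(\ell^j,w^j)$. So, if $K$ was chosen large enough,
$$\|g^j-g^K\|_\infty<\delta\qquad(K\le j\le k+1),$$
and the error terms in (3.3) are smaller than $\delta$.

Let $i$ block step $k$. The first inequality in (3.3) gives $g_i^K>M-2\delta$. By (3.4), $g_i^K\ge M+2\delta$. The second inequality in (3.3) then gives $M_{k+1}>M$. □

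We next identify where the slow runs lie. A *trap* is a pair $(\bar\ell,\bar w)$ such that

$$\bar\ell\in S^\circ,\qquad\bar w/\bar\ell\in L^\perp,\qquad e^T\bar w=n,\qquad\min_i\bar w_i=\gamma,$$

and such that $\bar g=g(\bar\ell,\bar w)$ satisfies

$$\bar g_i>1-\gamma\quad\text{for all }i\in J:=\{i:\bar w_i=\gamma\}.$$

To interpret this, consider a unit step in (2.4). Centering contributes a gain of $\sigma(1-\gamma)$, but it also causes a second-order loss of about $\sigma g_i$. At a trap the loss is the larger of the two, and both scale with $\sigma$.

**Lemma 3.2** *If A1 holds and the solution is not unique, then a trap exists.*

**Proof:** By A1, both $I_x$ and $I_y$ are nonempty. By primal-dual symmetry we may suppose $L_x\ne\{0\}$. Choose $\nu_y\in(\gamma,1)$, and define $\nu_x>1$ by $\nu_x|I_x|+\nu_y|I_y|=n$.

Take a nonzero $d\in L_x$. Since $\sum d_i/\ell_i^c=0$, it has a negative component. Scale it so that $\bar\ell=\ell^c+d$ satisfies $\min_i\bar\ell_i/\ell_i^c=\gamma/\nu_x$. Set

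$$\bar w_i=\nu_x\,\bar\ell_i/\ell_i^c\quad(i\in I_x),\qquad\bar w_i=\nu_y\quad(i\in I_y).$$

Then $\bar\ell\in S^\circ$, $e^T\bar w=n$, $\min\bar w_i=\gamma$ and $J\subset I_x$. The vector $\bar w/\bar\ell$ is $1/\ell^c$ with its two blocks rescaled. Since $L=L_x\oplus L_y$, it lies in $L^\perp$.

The vector $u=-d/(\nu_x\bar\ell)$ satisfies (2.1), because $(e-\bar wu)/\bar\ell=1/\ell^c$. Hence $\bar g=e-\bar\ell/\ell^c$. For $i\in J$ this gives $\bar g_i=1-\gamma/\nu_x>1-\gamma$. □

Given a trap, let $U(\delta)$ be the set of strictly feasible pairs with $\|\ell-\bar\ell\|+\|w-\bar w\|+\mu<\delta$.

**Lemma 3.3** *Consider a trap and a gap rule with $D(\phi)<\infty$. Suppose that, for some $G>1-\gamma$ and $\delta_1>0$,*

$$q_i\ge G\sigma\quad\text{whenever }i\in J,\ z\in U(\delta_1),\ \sigma=\phi(\mu). \tag{3.5}$$

*Then for all small $\delta>0$, the set $U(\delta)\cap\mathcal N(\gamma)$ has nonempty interior relative to the feasible set. Every run starting in it is admissible and has*
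$$\eta_k\asymp\frac{\sigma_k}{\sigma_k+\epsilon_k}\qquad(k\ge1).$$
*If $\psi=0$, then also $\alpha_k\le(1-\gamma)/G$ for $k\ge1$.*

**Proof:** Shrink $\delta_1$ so that, on $U(\delta_1)$, every smallest component of $w$ has its index in $J$. Shrink it further so that $\bar\alpha G\ge1-\gamma+2\delta_1$ for some $\bar\alpha\in(0,1)$. By Lemma 2.4, for small $\delta$ the runs in question are admissible and have $\gamma_k>\gamma-\delta_1$ for all $k$.

Suppose $z^k\in U(\delta_1)$. Let $w_i^k$ be a smallest component of $w^k$, and put $\xi_k=w_i^k-\gamma_{k+1}$. By (3.5), $h_i(1)<0$, so step $k$ is blocked. Consequently $\min_jw_j^{k+1}=\gamma_{k+1}$, that is, $\xi_{k+1}=\epsilon_{k+1}$.

If $\alpha_k<\bar\alpha$, then $\eta_k>1-\bar\alpha$. If $\alpha_k\ge\bar\alpha$, then (2.3) gives

$$\eta_k\xi_k\ge\eta_k(w_i^k-w_i^{k+1})=\alpha_k\big(\alpha_kq_i^k-\sigma_k(1-w_i^k)\big)\ge\bar\alpha\delta_1\sigma_k.$$

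In both cases

$$\sigma_k/\eta_k\le C(\sigma_k+\xi_k). \tag{3.6}$$

Here and below the constants are independent of $k$, $\delta$ and the starting point.

Since $\mu_k=O(\sigma_k)$, the vectors $a^k$ and $q^k$ are $O(\sigma_k)$. By (2.3) and (3.6), step $k$ therefore moves $(\ell,w)$ by $O(\sigma_k+\xi_k)$. Also $\xi_0\le\delta+\epsilon_0$. By (2.5), the total movement up to and including a first exit from $U(\delta_1)$ would be at most

$$C\left(\delta+\int_0^\delta\frac{\phi(t)+\psi(t)}t\,dt\right).$$

For small $\delta$ this is less than $\delta_1-\delta$, so no exit occurs.

Hence (3.6) holds for every $k\ge1$ with $\xi_k=\epsilon_k$. Lemma 2.3(iii) supplies the reverse estimate. If $\psi=0$ and $k\ge1$, then $w_i^k=\gamma$, and (2.4) and (3.5) give $\alpha_k\le(1-\gamma)/G$.

It remains to find an interior point. For small $t>0$, put $w'=\bar w+t(\bar w+\bar g-e)$. The trap inequality gives $w'>\gamma e$, and (2.1) gives $w'/\bar\ell\in L^\perp$. Also $e^Tw'=n$, because $e^T\bar g=\bar w^Tu(\bar\ell,\bar w)=0$.

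Choose $d$ with $(d,w'/\bar\ell)\in V$. For small $\tau>0$, the pair $(\ell,s)=(\bar\ell+\tau d,\ \tau w'/\bar\ell)$ is strictly feasible. As $\tau\to0$, its data $(\ell,w,\mu)$ tend to $(\bar\ell,w',0)$. So for small $t$ and $\tau$ it lies in $U(\delta)$ and has $w>\gamma e$. □

**Proof of Theorem 3.2:** (ii) The bound (3.1) follows from Lemmas 2.3(iii) and 2.4. In case (a) we have $u=0$, so $q=O(\mu)$. If $\rho_0$ is large enough, A2 makes every $h_i(1)$ positive for large $k$. Then $\alpha_k=1$ and $\eta_k=\sigma_k$.

(iii) Take the trap of Lemma 3.2 and any $G$ with $1-\gamma<G<\min_{i\in J}\bar g_i$. Since $q/\sigma=g+O(\sigma+\mu/\sigma)$, condition (3.5) holds for small $\delta_1$, provided that $\rho_0$ is large enough. Lemma 3.3 now applies.

(i) Necessity follows from (iii). Sufficiency of (a) and of (c) follows from (ii).

Assume (b). Then $\rho(\phi)=\infty$. Also $\kappa=0$, by A3 and $D(\psi)<\infty$. By Lemma 3.1, $\eta_k\to1-\alpha_*$. Since $\phi$ is nondecreasing,

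$$\int_0^{\mu_0}\frac{\phi(t)}t\,dt\le\sum_k\sigma_k\log(1/\eta_k). \tag{3.7}$$

If $\alpha_*<1$, then the logarithms are bounded, and $\sum\sigma_k<\infty$ by Lemma 3.1. This contradicts (b). Hence $\eta_k\to0$.

(iv) For (3.2), $I_x=\{1,2\}$ and $L$ is spanned by $(1,-1,0)$. Case (a) does not occur, so we need only verify (3.5) for an arbitrary gap rule.

Dual feasibility gives $y_1=y_2$. Since $r$ is $w$-orthogonal to $L/\ell$, it follows that $r_1=r_2$. As $x_1u_1+x_2u_2=0$,

$$(x_1+x_2)\,r_1=\Delta x_1+\Delta x_2=-\Delta x_3=x_3\,(1-\sigma/w_3+a_3).$$

This is positive when $\sigma$ and $\mu$ are small. From (2.2) and $\mu=O(\sigma)$ we obtain $q_i\ge\sigma g_i-O(\sigma^2)$ for $i=1,2$. Since $J\subset\{1,2\}$, condition (3.5) follows. □

For power rules the theorem gives exact orders.

**Corollary 3.1** *Assume A1. Let $\phi(t)=\min(\bar\sigma,\rho t^{p_1})$ and $\psi(t)=\theta t^{p_2}$, with $\bar\sigma\in(0,1)$, $p_1,p_2\in(0,1]$ and $\rho,\theta>0$. If $p_1=1$, assume $\rho>\rho_0$. Then the worst Q-order of the gap over admissible runs is exactly*

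$$\begin{cases}1+p_1&\text{if the solution is unique,}\\ 1+\max(p_1-p_2,\,0)&\text{otherwise.}\end{cases}$$

*If the solution is not unique, and either $p_2\ge p_1$ or $\psi$ is replaced by zero, then $\mu_{k+1}/\mu_k$ stays bounded away from zero on an open set of starts.*

Thus the order $1+\lambda$ in Theorem 3.1 cannot be improved, for any $\rho$ and $\theta$, even on the triangle (3.2). With $\theta=0$ the same method can be merely linear there.

## 4 The Fixed Neighborhood

From now on $\epsilon_k=0$ and $\beta=1-\gamma$. By Theorem 3.2 and the remark after it, *a gap rule is Q-superlinear on every program and from every start if and only if $D(\phi)=\infty$.* The next theorem quantifies both sides of this test.

**Theorem 4.1** *Let Algorithm 1 use a gap rule with $\psi=0$.*

*(i) Suppose $D(\phi)<\infty$ and $\rho(\phi)=\infty$. Then $Q=\lim\mu_{k+1}/\mu_k$ exists on every run, and*

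$$Q\le1-\frac2{1+\sqrt{n/\beta}}.$$

*For fixed $\gamma$, the supremum of $Q$ over all runs on programs with $n$ variables is $1-(2+o(1))\sqrt{\beta/n}$ as $n\to\infty$.*

*(ii) Suppose $D(\phi)=\infty$. Then every run satisfies*

$$\liminf_{k\to\infty}\frac{\log(1/\mu_k)}{k\log k}\le1.$$

*For $\phi(t)=1/\log(3+1/t)$, this ratio tends to one on every run.*

**Proof:** (i) Lemma 3.1 gives $Q=1-\alpha_*$. Since $w$ is orthogonal to $L/\ell$, the vector $\sqrt w\,u$ is the Euclidean projection of $v=(e-w)/\sqrt w$ onto the subspace $\sqrt w\,L/\ell$. It therefore lies at distance $\|v\|/2$ from $v/2$. As $\|v\|^2=\sum_j1/w_j-n\le n\beta/\gamma$, we obtain

$$g_i\le\tfrac12\left(1-w_i+\sqrt{w_i\,n\beta/\gamma}\right).$$

If $\alpha_*<1$, then $w^{k+1}-w^k\to0$ by (2.3), so the blocking components of $w^k$ tend to $\gamma$. Now (3.3) yields $\beta/\alpha_*\le(\beta+\sqrt{n\beta})/2$, which is the stated bound. If $\alpha_*=1$, the bound is trivial.

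For sharpness, let $n\ge4$. Put $\bar w_1=\gamma$ and $\bar w_i=\gamma+\beta/n$ for $i\notin\{1,n-1\}$, and fix $\bar w_{n-1}$ by $e^T\bar w=n$. Put
$$d_1=\sqrt{n/\beta},\qquad d_2=\dots=d_{n-2}=1,\qquad d_n=0,$$
and fix $d_{n-1}<0$ by $\bar w^Td=0$. Consider

$$\min\ x_n\quad\text{s.t.}\quad x_i=1-x_n+td_i\ \ (i<n),\quad t\in\mathbb R,\quad x\ge0.$$

Eliminating $t$ puts this in the form (1.1). The dual equations are $d^Ty=0$ and $y_n=1+\sum_{i<n}y_i$. Hence strictly feasible pairs exist, $I_y=\{n\}$, $e\in S^\circ$, and $L$ is spanned by $d$.

As $n\to\infty$, we have $\bar w_{n-1}\sim n\beta$ and $d_{n-1}\to-\gamma/\beta$. It follows that $e^Td\sim n$ and $\|d\|_{\bar w}^2\sim2n\gamma/\beta$. Therefore

$$g_1(e,\bar w)=\frac{\gamma d_1\,e^Td}{\|d\|_{\bar w}^2}\sim\tfrac12\sqrt{n\beta}.$$

For large $n$, the pair $(e,\bar w)$ is a trap with $J=\{1\}$. Since $\rho(\phi)=\infty$, condition (3.5) holds for any $G\in(\beta,g_1(e,\bar w))$. Lemma 3.3 then gives runs with $\alpha_*\le(2+o(1))\sqrt{\beta/n}$.

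(ii) The sequence $\sigma_k$ is nonincreasing and $\eta_k\ge\sigma_k$, so $(\sigma_k)^k\le\mu_k/\mu_0$. If the limit inferior exceeded some $p>1$, we would have $\sigma_k=O(k^{-p})$. Then $\sum\sigma_k\log(1/\sigma_k)<\infty$, and (3.7) would contradict $D(\phi)=\infty$.

For the stated rule, put $\Lambda_k=\log(1/\mu_k)$, which tends to infinity. Then

$$\Lambda_{k+1}-\Lambda_k\le\log(1/\sigma_k)=\log\Lambda_k+o(1). \tag{4.1}$$

The increments of $\Lambda_k/\log\Lambda_k$ are thus at most $1+o(1)$. Hence $\Lambda_k=O(k\log k)$ and $\sum\sigma_k=\infty$. By Lemma 3.1, all late steps are unit steps, so (4.1) holds with equality. The increments then tend to one, and $\Lambda_k\sim k\log k$. □

On a logarithmic scale, therefore, $\mu_k\approx1/k!$ is the best rate that a gap rule can guarantee in a fixed neighborhood. This limit disappears once the rule may also use the outcome of the previous step. Fix $\bar\sigma\in(0,\gamma^2/8]$ and let

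$$\sigma_0=\bar\sigma,\qquad\sigma_{k+1}=\begin{cases}\sigma_k^2&\text{if }\alpha_k=1,\\ \bar\sigma&\text{if }\alpha_k<1.\end{cases} \tag{4.2}$$

The underlying idea is that of Gonzaga's safeguard [2]: finitely many strongly centered steps bring the iterates close enough to the analytic center. Rule (4.2) applies it in a wide neighborhood, with $\sigma_k$ known before the single Newton system is solved.

**Theorem 4.2** *Let Algorithm 1 use $\epsilon_k=0$ and (4.2). Then, from any $z^0\in\mathcal N(\gamma)$:*

*(i) $\mu_{k+2}\le\big(1-\gamma\beta\bar\sigma/(2n)\big)\mu_k$ for all $k$;*

*(ii) there is a $\rho>0$ such that $\alpha_k=1$ and $\mu_{k+1}=\rho\mu_k^2$ for all large $k$;*

*(iii) $z^k$ converges Q-quadratically to a strictly complementary solution.*

**Proof:** (i) Either $\alpha_k=1$, so that $\eta_k\le\bar\sigma$, or step $k+1$ uses $\bar\sigma$. In the second case apply Lemma 2.3(ii).

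(ii) The ratio $\sigma_k/\mu_k$ is unchanged by a unit step. After a blocked step it increases to $\bar\sigma/\mu_{k+1}$.

Suppose infinitely many steps are blocked. Then $\sigma_k/\mu_k\to\infty$ and $\sum\sigma_k=\infty$. Lemma 2.5 gives $u^k\to0$, so $q^k=o(\sigma_k)$ by Lemma 2.2. But then $h_i(1)=\beta\sigma_k-q_i^k>0$ for all $i$ and all large $k$, a contradiction. Hence eventually $\alpha_k=1$, and $\sigma_k/\mu_k$ is a constant $\rho$.

(iii) By (ii) and Lemma 2.2, $\Delta\ell^k=O(\mu_k)$. So $\ell^k$ converges to some $\ell^\infty\in S^\circ$, with error $O(\mu_k)$. Since $s_i^k\asymp\mu_k$, we have $\|z^k-(\ell^\infty,0)\|\asymp\mu_k$. The claim follows from (ii). □

## 5 Concluding Remarks

Zhang and Tapia removed nondegeneracy from the superlinear convergence theory and used an expanding neighborhood to show that their hypotheses can be met. Theorem 3.2 shows that, for gap rules, the two are linked. Under its assumptions, a rule with $D(\phi)<\infty$ and no expansion is superlinear from every start on exactly the programs that have a unique solution.

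The effect may be hard to see in computation. In a fixed neighborhood with $\rho(\phi)=\infty$, runs near the traps of Lemma 3.2 have a limiting factor close to $\gamma(\nu_x-1)/(\nu_x-\gamma)$. This is less than $\gamma$, so for small $\gamma$ the convergence is linear but fast. Theorem 4.1(i) shows that other traps are as slow, asymptotically, as a short-step method.

The slow runs constructed here start near the solution set and near the boundary of the neighborhood. We have not determined whether a run that starts on the central path can enter a trap. Nor have we treated infeasible iterates or separate primal and dual step-lengths.
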